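# ASYMPTOTICALLY EFFICIENT PREDICTION OF A LINEAR PROCESS WITH ARBITRARY SPECTRUM AND FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $\{x_t\}$ be a strictly stationary process with finite variance, let $\sigma_k^2$ be the error of its best linear predictor of order $k$, and suppose that $\sigma_k^2>\sigma^2=\lim_j\sigma_j^2>0$ for all $k$. Shibata's bound for the cost of predicting with unknown parameters is $L_n^*=\min_k(\sigma_k^2-\sigma^2+k\sigma^2/n)$. We construct one predictor of $x_{n+1}$ from $x_1,\dots,x_n$ whose mean squared error, given a past event of probability tending to one, is at most $\sigma^2+(1+o(1))L_n^*$. This holds whenever the innovations are independent of the past, and also under a weaker martingale condition. In particular it holds for every nondeterministic stationary Gaussian process of infinite order. No further condition is put on the spectrum, mixing, ergodicity, moments or the size of $k$. No predictor can replace the constant 1 by a smaller one throughout this class.

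*Key words and phrases.* Autoregression, same-realization prediction, efficiency, long memory, singular spectrum, aggregation.

**1. Introduction.** Shibata (1980) studied autoregressions fitted to a process of infinite order. He found that the least excess error of prediction obtainable by selecting the order is the minimum of bias plus $k\sigma^2/n$, and that the criteria of Akaike (1970, 1974) attain it. His process is Gaussian, with summable coefficients and a spectral density bounded above and below. The orders are $o(n^{1/2})$, and the series to be predicted is independent of the one observed.

The minimum itself is defined for every nondeterministic stationary process. It is therefore natural to ask whether it is a general law of linear prediction, or only a property of well behaved series.

Several of the restrictions have been relaxed. Karagrigoriou (1997) treated non-Gaussian innovations. Ing and Wei (2005) proved the efficiency of AIC for predicting the observed series itself. They assumed independent innovations with moments of all orders, a stronger summability condition, orders below $n^{1/2}$ and a well separated optimal order. Ing, Sin and Yu (2012) allowed unit roots. Poskitt (2007) studied fractional and noninvertible processes, Godet (2007) studied same-realization prediction under long memory, and Goldenshluger and Zeevi (2001) gave nonasymptotic bounds. For independent realizations, Jirak and Köstenberger (2024) replaced independence of the innovations by weak dependence, with more than eight moments and a spectral density bounded away from zero. All of these results need some regularity of the spectrum.

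In this paper one predictor is shown to attain the bound, for the observed series, with no regularity of the spectrum and with two moments only. The process is of infinite order, and its innovations satisfy the martingale condition (A.2) below. It may have long memory, spectral zeros of infinite order, spectral lines or a singular continuous component, and it need not be ergodic. As in Shibata's theorem, events of vanishing probability are disregarded. The predictor aggregates autoregressions. It is not the AIC predictor, and the results just quoted on AIC are not consequences of ours.

The idea is as follows. A fixed finite filter makes any nondeterministic process nearly white in mean square. Hence the failures of least squares at order $k$, however severe, are confined to a small fraction of the frequencies. They can be specified by a description of length $o(k)$. We put a prior distribution on the descriptions and learn the right one from a short final segment of the series.

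Section 2 gives the assumptions. In Section 3 efficiency is defined, and the constant in the bound is shown to be best possible among all predictors. The prior distribution is constructed in Section 4, and the efficient predictor in Section 5.

**2. Prediction of the observed series.** Let $\mathcal F_t$ be the $\sigma$-field generated by $x_s$, $s\le t$, and let $\mathcal H_t$ be the closed linear span of these variables in $L^2$. Let $m_t$ be the projection of $x_t$ on $\mathcal H_{t-1}$. Put
$$e_t=x_t-m_t,\qquad \sigma^2=Ee_t^2,\qquad r_0=Ex_t^2,$$
$$\sigma_k^2=\min_cE(x_t-c_1x_{t-1}-\cdots-c_kx_{t-k})^2,\qquad b_k=\sigma_k^2-\sigma^2 .$$
Then $b_k$ decreases to zero.

*Assumptions.*

(A.1) $\{x_t\}$ is strictly stationary, $r_0<\infty$ and $\sigma^2>0$.

(A.2) $E(e_t\mid\mathcal F_{t-1})=0$, $E(e_t^2\mid\mathcal F_{t-1})=\sigma^2$, and $E(|e_t|\mid\mathcal F_{t-1})\ge c_0$ for some constant $c_0>0$.

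(A.3) $b_k>0$ for every $k$.

The first part of (A.2) says that the best predictor is linear (see Hannan and Heyde (1972)). All three parts hold if $e_t$ has mean zero and is independent of the past. Thus (A.2) is automatic for Gaussian processes.

Define
$$L_n(k)=b_k+k\sigma^2/n,\qquad L_n^*=L_n(k_n^*)=\min_{k\ge1}L_n(k).$$
Since $L_n^*\to0$, we have $k_n^*/n\to0$. Under (A.3), both $k_n^*$ and $nL_n^*$ diverge.

A predictor is a sequence of measurable functions $\hat x_{n+1}$ of $x_1,\dots,x_n$. By (A.2),
$$E\{(x_{n+1}-\hat x_{n+1})^2\mid\mathcal F_n\}=\sigma^2+(\hat x_{n+1}-m_{n+1})^2. \tag{2.1}$$

We use two classical facts. First, averages of $e_t^2$ converge to $\sigma^2$ in $L^1$, since the $e_t^2-\sigma^2$ are stationary integrable martingale differences. Second, $\int\log f=\log\sigma^2$, where $f$ is the density of the absolutely continuous part of the spectral measure (the Szegő–Kolmogorov formula). Densities and unmarked integrals on the unit circle refer to normalized Lebesgue measure.

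For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite, and $\|u\|_A^2=u'Au$. The Kullback–Leibler divergence of $\rho$ from $\pi$ is $K(\rho,\pi)$. The letter $C$ denotes constants which may depend on the process but not on the sample size.

**3. Asymptotic efficiency of a predictor.**

DEFINITION 3.1. A predictor is *asymptotically efficient* at a process if, for every $M>0$,
$$\limsup_{n\to\infty}E\min\{(\hat x_{n+1}-m_{n+1})^2/L_n^*,\,M\}\le1 .$$

Let $M_n$ diverge slowly enough, and put $\Omega_n=\{(\hat x_{n+1}-m_{n+1})^2\le M_nL_n^*\}$, which belongs to $\mathcal F_n$. By (2.1), an efficient predictor satisfies
$$P(\Omega_n)\to1,\qquad E\{(x_{n+1}-\hat x_{n+1})^2\mid\Omega_n\}\le\sigma^2+(1+o(1))L_n^*. \tag{3.1}$$

LEMMA 3.1. *A convex combination of a fixed number of efficient predictors, with nonrandom weights which may depend on $n$, is efficient. It remains so when a term $o_p((L_n^*)^{1/2})$ is added.*

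PROOF. Let $\xi_i$ be the normalized errors and $\lambda_i$ the weights. For any $M'$,
$$\min\{(\textstyle\sum\lambda_i\xi_i)^2,M\}\le\sum\lambda_i\min(\xi_i^2,M')+M\,1(\max_i\xi_i^2>M'),$$
and $\limsup P(\xi_i^2>M')\le1/M'$. Let $M'\to\infty$. The last assertion holds because $\min(u^2,M)$ is bounded and uniformly continuous. ∎

Shibata's lower bound concerns selections of the order. The next theorem concerns all predictors. Let $\mathcal A$ be the open subset of $\ell^1$ consisting of those $a$ for which $1+\sum a_jz^j\ne0$ on $|z|\le1$. To each $a\in\mathcal A$ corresponds the Gaussian process $x_t+\sum a_jx_{t-j}=e_t$ with $\sigma^2=1$.

THEOREM 3.1. *For any predictor there is a residual subset of $\mathcal A$ on which* (A.3) *holds and*
$$\lim_{M\to\infty}\limsup_{n\to\infty}E\min\{(\hat x_{n+1}-m_{n+1})^2/L_n^*,\,M\}\ge1 .$$

PROOF. Let $O(n,M)$ be the set of $a$ for which the expectation exceeds $1-3/M$. The law of $(x_1,\dots,x_n)$ is continuous in $a$ in total variation. The conditional mean and variance of $m_{n+1}$ given these variables are continuous in $a$, and so is $L_n^*$. Hence $O(n,M)$ is open.

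Any nonempty open subset of $\mathcal A$ contains, for some $k$, a closed $k$-dimensional ball of autoregressions of order at most $k$. On this ball $L_n^*\le k/n$. Give $a$ the uniform distribution on the ball. Let $\hat a$ be the least squares estimate, $G$ the Gram matrix of the regressors and $X=(x_n,\dots,x_{n-k+1})'$.

The posterior density is proportional to that of $N(\hat a,G^{-1})$, multiplied by the indicator of the ball and by the density of $(x_1,\dots,x_k)$. The last factor is positive and continuous in $a$. Also $\hat a\to a$, and $G/n$ tends to the covariance matrix of $X$. So the total variation distance between the posterior and $N(\hat a,G^{-1})$ tends to zero in probability. Moreover $nX'G^{-1}X$ converges in law to $\chi_k^2$.

For a normal law, the expected truncated squared error is least at the mean. Therefore the Bayes risk has lower limit at least $E\min(\xi,M)$, where $\xi=\chi_1^2\chi_k^2/k$ with independent factors. Now
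$$E\min(\xi,M)\ge E\xi-E\xi^2/(4M)\ge1-9/(4M).$$
Thus $\bigcup_{n\ge n_0}O(n,M)$ is open and dense for all integers $n_0$ and $M$. The sequences of finite support form a meagre set, and the theorem follows. ∎

**4. A prior distribution for the coefficients.** Throughout this section we assume (A.1) and (A.2). We construct from $x_1,\dots,x_N$ a distribution $\pi_N$ on linear predictors, to be used at the times $N+1,\dots,N+T$.

A *label* consists of

- integers $1\le l<d\le N/2$ and $\Lambda\ge2$, for which we put $k=d-l$ and $h=\Lambda^{-3}$;
- a rational vector $p=(p_1,\dots,p_l)$;
- nonnegative integers $i_0,\dots,i_{2k}$ and $i_1',\dots,i_d'$.

Given a label, put $y_t=x_t+\sum_jp_jx_{t-j}$ and
$$X_t=(x_{t-1},\dots,x_{t-d})',\qquad Y_t=(y_{t-1},\dots,y_{t-k},x_{t-k-1},\dots,x_{t-d})'=UX_t .$$
The matrix $U$ is triangular with unit diagonal, and $\|U\|\le1+\sum|p_j|$.

For $u\in\mathbb R^d$ write $u(z)=\sum_{j\le d}u_jz^j$ and $\tilde u(z)=\sum_{j\le k}u_jz^j$. Let $\zeta_j$ be the $2k$th roots of unity and $\omega_j$ the $d$th roots of unity. Define positive definite matrices $B$ and $D_0$ by
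$$u'Bu=\frac h{2k}\sum_{j=1}^{2k}(i_j+1)|\tilde u(\zeta_j)|^2+h(i_0+1)\sum_{j>k}u_j^2,$$
$$u'D_0u=\frac1d\sum_{j=1}^d(d/N)^{i_j'+2}|u(\omega_j)|^2 .$$
Note that $B\succeq hI$ and $D_0\preceq(d/N)^2I$.

Let $\langle\cdot\rangle_0$ denote the average over $d<t\le N$, and $\langle\cdot\rangle_1$ the average over $N<t\le N+T$. Put
$$\hat R_0=\langle Y_tY_t'\rangle_0,\qquad \hat R_1=\langle Y_tY_t'\rangle_1,\qquad D=UD_0U',\qquad H=\hat R_0+D,$$
$$\hat c=H^{-1}\langle Y_tx_t\rangle_0,\qquad S=\Lambda^2H^{-1}BH^{-1}.$$

Fix a probability $\varpi$ which gives positive mass to every pair $(p,\Lambda)$. Under $\pi_N$, a label is drawn with probability proportional to
$$\varpi(p,\Lambda)\,d^{-2}\prod_j(1-h)h^{i_j}\prod_j(1-h)h^{i_j'}. \tag{4.1}$$
Then $c$ is drawn from the normal law with mean $\hat c$ and covariance matrix $S/N$. The outcome $\theta$ gives the predictions $f_t(\theta)=c'Y_t$. The numbers (4.1) sum to less than one, so each label has probability at least (4.1).

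In the rest of the section $N,T,d\to\infty$ in such a way that $d/N\to0$ and $T/N$ has a finite positive limit. Let $\phi'X_t=\alpha'Y_t$ be the best linear predictor of order $d$, and put
$$\beta_t=m_t-\alpha'Y_t,\qquad R=EY_tY_t'.$$
Then $E\beta_t^2=b_d$ and $EY_t\beta_t=0$. The matrix $R$ is nonsingular because $\sigma^2>0$.

The first two lemmas control the small eigenvalues of $H$. The recursion in the first proof is that of Lai and Wei (1982).

LEMMA 4.1. *Let $V$ be a nonrandom positive definite matrix of size $q+1$ with $V\preceq I$, and let $\langle\cdot\rangle$ be an average over $N_0$ consecutive times. Then*
$$\min_{\gamma_0=1}\Big\{\Big\langle\Big(\sum_{j=0}^q\gamma_jx_{t-j}\Big)^2\Big\rangle+\gamma'V\gamma\Big\}\ge\langle e_t^2\rangle-Q/N_0,$$
*where $Q\ge0$ and $EQ\le\sigma^2\{(q+1)\log(1+r_0)-\log\det V\}$.*

PROOF. Put $\xi_t=(m_t,x_{t-1},\dots,x_{t-q})'$, so that $\sum\gamma_jx_{t-j}=e_t+\gamma'\xi_t$. Summing over the given times up to $t$, let
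$$G_t=N_0V+\sum\xi_s\xi_s',\qquad \Sigma_t=\sum\xi_se_s,\qquad Q_t=\Sigma_t'G_t^{-1}\Sigma_t.$$
Completing the square gives the inequality, with $Q$ the last of the $Q_t$.

The matrix $G_t$ is $\mathcal F_{t-1}$-measurable and increasing. Hence
$$E(Q_t\mid\mathcal F_{t-1})\le Q_{t-1}+\sigma^2\xi_t'G_t^{-1}\xi_t\le Q_{t-1}+\sigma^2\log(\det G_t/\det G_{t-1}).$$
By concavity, $EQ\le\sigma^2\{\log\det(V+E\xi_t\xi_t')-\log\det V\}$. Hadamard's inequality completes the proof. ∎

LEMMA 4.2. *There are nonrandom $i_j'$ with $\sum i_j'=o(d)$ such that*
$$\alpha'D\alpha\le d/N,\qquad E\log\det(H/\sigma^2)\ge-o(d).$$

PROOF. The function $v(z)=\log(1+|\phi(z)|^2)$ is nonnegative and subharmonic. By Jensen's inequality,
$$\int v\le\log\int(1+|\phi|^2)f-\int\log f\le\log(2r_0/\sigma^2).$$
The function $v(z)-2d\log|z|$ is subharmonic outside the unit disc, including infinity. So the mean of $v$ on the circle $|z|=2^{1/d}$ is at most $\int v+2\log2$. Bound $v(\omega_j)$ by the Poisson integral over that circle. The average over $j$ of the Poisson kernels is at most $(1+\frac12)/(1-\frac12)=3$. Therefore $\sum_jv(\omega_j)\le Cd$.

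Take $i_j'=\lfloor v(\omega_j)/\log(N/d)\rfloor$. Then $\sum i_j'=o(d)$ and $\alpha'D\alpha=\phi'D_0\phi\le d/N$. Conjugate roots receive equal integers, so the eigenvalues of $D_0$ are $(d/N)^{i_j'+2}$. Hence $\Gamma=-\log\det D_0$ satisfies
$$d\le\Gamma\le Cd\log(N/d).$$

Now $\det H=\det(\langle X_tX_t'\rangle_0+D_0)=\prod_j\delta_j$. Here $\delta_j$ is the minimum of the quadratic form of the latter matrix over vectors whose $j$th entry is one and whose earlier entries vanish. Let $\delta_j^0$ be the same minimum for $D_0$. Then $\delta_j\ge\delta_j^0$, $\delta_j^0\le1$ and $\sum\log(1/\delta_j^0)=\Gamma$. Lemma 4.1 gives
$$\delta_j\ge\langle e_{t-j}^2\rangle_0-Q_j/(N-d),\qquad EQ_j\le C\Gamma=o(N).$$
Thus $(\sigma^2-\delta_j)_+\to0$ in probability, uniformly in $j$.

By (A.2) and Chebyshev's inequality for martingales, $P(\langle|e_{t-j}|\rangle_0<c_0/2)\le C/N$. With $c_1=c_0^2/8$ it follows that $P(\delta_j<c_1)\le C\Gamma/N$. Consequently
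$$\sum_jE\log\frac{\sigma^2}{\delta_j}\le\sum_jE\log_+\frac{\sigma^2}{\max(\delta_j,c_1)}+\frac{C\Gamma}N\sum_j\log_+\frac{c_1}{\delta_j^0}\le o(d)+C\Gamma^2/N .$$
The last term is $o(d)$, because $(d/N)\log^2(N/d)\to0$. ∎

Let $\mathcal C$ be the cone of symmetric matrices $F$ of the form
$$u'Fu=\int|\tilde u(\zeta)|^2\,d\nu(\zeta)+w\sum_{j>k}u_j^2,$$
where $\nu$ is a finite positive measure on the circle, of mass $|\nu|$, and $w\ge0$. Then $\operatorname{tr}F=k|\nu|+lw$.

The sample covariance matrices need not be consistent in norm. The next lemma shows that their errors are nevertheless dominated by a member of $\mathcal C$ with small trace.

LEMMA 4.3. *For each $\Lambda$ there is a fixed rational vector $p$ with the following property. For large $N$ there is a random positive definite $F\in\mathcal C$ such that $E\operatorname{tr}F\le h^2d$,*
$$-F\preceq A-\sigma^2I\preceq F\qquad\text{for }A=R,\ \hat R_0,\ \hat R_1, \tag{4.2}$$
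*and the vectors $q_0=\langle Y_t\beta_t\rangle_0$ and $q_1=\langle Y_t\beta_t\rangle_1$ satisfy*
$$E\|q_0\|_{F^{-1}}^2\le9b_d,\qquad E\|q_1\|_{F^{-1}}^2\le9b_d. \tag{4.3}$$

PROOF. Put $\kappa=h^2/(\sigma^2+19)$. Since $b_l\to0$, we can choose $p$ so that $z_t=y_t-e_t$ satisfies $Ez_t^2\le\kappa^2$. Write
$$Y_t=\mathbf e_t+\mathbf z_t,\qquad \mathbf e_t=(e_{t-1},\dots,e_{t-k},0,\dots,0)'.$$
Let $\Pi$ be the projection on the first $k$ coordinates. Let $\langle\cdot\rangle$ be either average, and $N_1$ its number of terms. For a finite sequence $\{g_s\}$, extended by zeros, Parseval's identity reads
$$\sum_{t=-\infty}^\infty\Big(\sum_{j\le k}u_jg_{t-j}\Big)^2=\int|\tilde u(\zeta)|^2\Big|\sum_sg_s\zeta^s\Big|^2. \tag{4.4}$$

(i) We have
$$(u'\mathbf z_t)^2\le2\Big(\sum_{j\le k}u_jz_{t-j}\Big)^2+2\sum_{j>k}u_j^2\sum_{k<j\le d}x_{t-j}^2 .$$
Apply (4.4) to the $N_1+k-1$ values of $z_s$ which enter the average. It shows that $\langle\mathbf z_t\mathbf z_t'\rangle$ is dominated by a member of $\mathcal C$ whose expected trace is at most $2k\kappa^2(1+k/N_1)+2l^2r_0$. The same holds for $E\mathbf z_t\mathbf z_t'$, with $\nu$ twice the spectral measure of $\{z_t\}$. Let $F_z$ be the sum of the three dominating matrices. For large $N$, $E\operatorname{tr}F_z\le9\kappa^2d$.

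(ii) Apply (4.4) to the $N_1+k-1$ values of $e_s$ which enter the average, and divide by $N_1$. Since $|\tilde u|^2$ has degree less than $k$, the result is $\int|\tilde u|^2\psi$, where
$$\psi(\zeta)=\sum_{|j|<k}\zeta^jN_1^{-1}\sum_se_se_{s-j}$$
and the inner sum is over pairs within the segment. The constant term tends to $\sigma^2$ in $L^1$. The part with $j>0$ is a sum of martingale differences in $s$, with second moment at most $(N_1+k)k\sigma^4/N_1^2$. Hence $E|\psi(\zeta)-\sigma^2|\to0$ uniformly in $\zeta$.

The times in (4.4) which lie outside the average involve only the first $k$ or the last $k$ values of the segment. Apply (4.4) to these two pieces. Their contribution is at most $\int|\tilde u|^2\psi_1$, where $\psi_1\ge0$ and $E\psi_1=2k\sigma^2/N_1$.

Let $F_e\in\mathcal C$ have $w=0$ and density $|\psi-\sigma^2|+\psi_1$, summed over the two averages. Then
$$-F_e\preceq\langle\mathbf e_t\mathbf e_t'\rangle-\sigma^2\Pi\preceq F_e,\qquad EF_e\preceq o(1)I. \tag{4.5}$$

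(iii) Define
$$F=\sigma^2(I-\Pi)+\kappa\sigma^2I+2F_e+2\kappa^{-1}F_z .$$
The inequality $2|(u'\mathbf e_t)(u'\mathbf z_t)|\le\kappa(u'\mathbf e_t)^2+\kappa^{-1}(u'\mathbf z_t)^2$ gives (4.2). For large $N$,
$$E\operatorname{tr}F\le(\sigma^2+18)\kappa d+o(d)\le h^2d .$$

(iv) The space $\mathcal H_{t-1}$ is the orthogonal sum of $\mathcal H_{t-k-1}$ and the span of $e_{t-1},\dots,e_{t-k}$. So we can write $\beta_t=\gamma'\mathbf e_t+\beta_t^\circ$, with $\gamma=\Pi\gamma$ nonrandom, $\beta_t^\circ\in\mathcal H_{t-k-1}$ and $\sigma^2\|\gamma\|^2+E(\beta_t^\circ)^2=b_d$. Since $EY_t\beta_t=0$, we have $\sigma^2\gamma=-E\mathbf z_t\beta_t$. Therefore
$$\langle Y_t\beta_t\rangle=\langle\mathbf z_t\beta_t\rangle-E\mathbf z_t\beta_t+(\langle\mathbf e_t\mathbf e_t'\rangle-\sigma^2\Pi)\gamma+\langle\mathbf e_t\beta_t^\circ\rangle .$$

We bound the squared $F^{-1}$-norms of the four terms. By the Schwarz inequality and $F_z\preceq F$, the first two are at most $\langle\beta_t^2\rangle$ and $b_d$. By (4.5), the third is at most $\gamma'F_e\gamma$, whose mean is $o(1)b_d$. Each coordinate of the fourth term is an average of martingale differences. As $F\succeq\kappa\sigma^2I$, its squared norm has mean at most $kb_d/(\kappa N_1)=o(1)b_d$. This proves (4.3). ∎

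The matrix $F$ is not observable, but it can be replaced by one of a small number of matrices.

LEMMA 4.4. *For any $F\in\mathcal C$ there are $i_0,\dots,i_{2k}$ such that*
$$B\succeq F,\qquad \operatorname{tr}B\le2\operatorname{tr}F+hd,\qquad\sum i_j\le4\operatorname{tr}F/h .$$

PROOF. Let $J(z)=k^{-1}\sum_{0\le j<k}z^j$ and $|\zeta|=1$. The polynomial $\tilde u(z)J(z\bar\zeta)$ involves at most $2k$ consecutive powers of $z$. By the Schwarz inequality and the discrete Parseval identity,
$$|\tilde u(\zeta)|^2\le\sum_{j=1}^{2k}|J(\zeta_j\bar\zeta)|^2|\tilde u(\zeta_j)|^2,\qquad\sum_{j=1}^{2k}|J(\zeta_j\bar\zeta)|^2=2 .$$
Put $w_j=\int|J(\zeta_j\bar\zeta)|^2d\nu(\zeta)$, so that $\sum w_j=2|\nu|$. Take $i_j=\lfloor2kw_j/h\rfloor$ for $j\ge1$ and $i_0=\lfloor w/h\rfloor$. ∎

PROPOSITION 4.1. *There are random probability measures $\rho$, which may depend on the whole realization and on its law, such that*
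$$E\int\langle(f_t(\theta)-m_t)^2\rangle_1\,d\rho(\theta)\le(1+o(1))L_N(d),\qquad EK(\rho,\pi_N)=o(NL_N(d)).$$

PROOF. Fix $\Lambda$ and choose the label by Lemmas 4.2–4.4. In this proof $C$ does not depend on $\Lambda$. We have $E\operatorname{tr}B\le2hd$ and $E\sum i_j\le4hd$. For large $N$, $D\preceq hI\preceq B$. By (4.1), the negative logarithm of the probability of the label has mean at most
$$6hd+4hd\log(1/h)+o(d)\le Cd/\Lambda+o(d). \tag{4.6}$$

Put
$$s=\langle Y_te_t\rangle_0,\qquad Z=s'R^{-1}s,\qquad u=(\sigma^2I+\Lambda B)^{-1}s,\qquad c^*=\alpha+u .$$
By (A.2), $EZ=d\sigma^2/(N-d)$. Since $R\preceq\sigma^2I+\Lambda B$, we have $u'(\sigma^2I+\Lambda B)u\le Z$. With (4.2) this gives
$$u'\hat R_1u\le Z,\qquad\|u\|_B^2\le Z/\Lambda .$$
Consequently
$$\langle(c^{*\prime}Y_t-m_t)^2\rangle_1=\langle\beta_t^2\rangle_1-2q_1'u+u'\hat R_1u\le\langle\beta_t^2\rangle_1+Z+2\|q_1\|_{B^{-1}}(Z/\Lambda)^{1/2}. \tag{4.7}$$
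By (4.3), the mean of the right-hand side is at most $(1+C\Lambda^{-1/2}+o(1))L_N(d)$.

Next, $H\hat c=\hat R_0\alpha+q_0+s$, and so
$$H(c^*-\hat c)=D\alpha-q_0+(H-\sigma^2I-\Lambda B)u .$$
Here $\|D\alpha\|_{B^{-1}}^2\le\alpha'D\alpha\le d/N$. Since $-B\preceq H-\sigma^2I\preceq2B$, the last term has $B^{-1}$-norm at most $2\Lambda\|u\|_B$. Hence
$$E\|c^*-\hat c\|_{S^{-1}}^2\le3\Lambda^{-2}(d/N+9b_d+4\Lambda EZ)\le CL_N(d)/\Lambda. \tag{4.8}$$

We also need $\mathcal L=\log\det(I+S\hat R_1)$. It equals $\sum\log(1+s_j^2)$, where the $s_j$ are the singular values of
$$(\hat R_1/\sigma^2)^{1/2}\,(\sigma^2H^{-1})\,(\Lambda^2B/\sigma^2)^{1/2}.$$
By Horn's (1950) inequality, the singular values of a product are log-majorized by the products of the ordered singular values of the factors. The function $\log(1+e^{2t})$ is convex and increasing. Writing $\lambda_j$ for eigenvalues, we obtain
$$\mathcal L\le\sum\log_+\lambda_j(\hat R_1/\sigma^2)+2\sum\log_+\lambda_j(\sigma^2H^{-1})+\Lambda^2\operatorname{tr}B/\sigma^2 .$$
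The first sum is at most $\operatorname{tr}B/\sigma^2$. The second equals
$$\sum\log_+\lambda_j(H/\sigma^2)-\log\det(H/\sigma^2)\le2\operatorname{tr}B/\sigma^2-\log\det(H/\sigma^2).$$
Lemma 4.2 and $h=\Lambda^{-3}$ now give
$$E\mathcal L\le Cd/\Lambda+o(d). \tag{4.9}$$

Let $\rho$ be concentrated on the chosen label, with $c$ normal with mean $c^*$ and covariance matrix $(S^{-1}+\hat R_1)^{-1}/N$. Its average loss exceeds that of $c^*$ by
$$N^{-1}\operatorname{tr}\{\hat R_1(S^{-1}+\hat R_1)^{-1}\}\le\mathcal L/N .$$
Its divergence from $\pi_N$ is at most $\frac12\mathcal L+\frac N2\|c^*-\hat c\|_{S^{-1}}^2$ plus the negative logarithm of the probability of the label.

By (4.6)–(4.9), the two expectations in the proposition are at most $(1+C\Lambda^{-1/2}+o(1))L_N(d)$ and $(C/\Lambda+o(1))NL_N(d)$. Letting $\Lambda$ diverge slowly enough completes the proof. ∎

**5. Asymptotically efficient prediction.** We now turn the unobservable $\rho$ into a predictor. Averaging sequential predictions is a standard device (Yang and Barron (1999), Catoni (2004)), and was used for stationary series by Han, Jiang and Wu (2024). Our multiplicative update follows Cesa-Bianchi, Mansour and Stoltz (2007). Its score is bounded, in the spirit of Catoni (2012), because neither the innovations nor the competing predictions are bounded.

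Write $\ell_\tau(u)=\min(u^2,\tau^2)$, and let $[u]_\tau$ be the point of $[-\tau,\tau]$ nearest to $u$. The *$\tau$-centre* of a distribution $w$ on the line is the midpoint of the set of roots $x$ of $\int[f-x]_\tau\,dw(f)=0$ (Huber (1964)).

LEMMA 5.1. *For real $\Delta$ and $\Delta_*$, and $v=[\Delta-\Delta_*]_1$,*
$$2v\Delta-v^2\ge\ell_1(\Delta)-\Delta_*^2. \tag{5.1}$$
*If $x$ is the $\tau$-centre of $w$, then for every $m$,*
$$\ell_\tau(x-m)\le\int\ell_{2\tau}(f-m)\,dw(f). \tag{5.2}$$

PROOF. If $v=\Delta-\Delta_*$, the left-hand side of (5.1) is $\Delta^2-\Delta_*^2$. Otherwise we may suppose $\Delta-\Delta_*>1$. If $\Delta\le1$, then $\Delta_*^2\ge(\Delta-1)^2$. If $\Delta>1$, then $2\Delta-1\ge1$. In both cases (5.1) holds.

For (5.2), let $\tau=1$, $\Delta=m-x$ and $\Delta_*=m-f$. If $|\Delta|\le1$, then (5.1) and $2v\Delta\ge-2$ give
$$2v[\Delta]_1\ge\ell_1(\Delta)-\ell_2(\Delta_*).$$
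By monotonicity of $v$ in $\Delta$, this also holds for $|\Delta|>1$. Integrate, and use $\int v\,dw=0$. ∎

PROPOSITION 5.1. *Let $n=N+T-1$ and $\tau>0$. Let $f_t(\theta)$, $N<t\le N+T$, be measurable functions of $\theta$ and $x_1,\dots,x_{t-1}$, and let $\pi$ be a distribution of $\theta$ determined by $x_1,\dots,x_N$. From these one can construct a predictor such that, whenever* (A.1) *and* (A.2) *hold with $\sigma\le\tau$, every random probability measure $\rho$ satisfies*
$$E\ell_\tau(\hat x_{n+1}-m_{n+1})\le E\int\langle\ell_{10\tau}(f_t(\theta)-m_t)\rangle_1\,d\rho+32000\,\tau^2\,EK(\rho,\pi)/T .$$

PROOF. Choose the unit so that $2\tau=1$. Put $\eta=1/4000$ and
$$\chi(v,z)=2v[z]_7+\big[2v(z-[z]_7)\big]_4-v^2/2 .$$
Start with $w_{N+1}=\pi$. At time $t$, let $\tilde x_t$ be the 1-centre of the law of $f_t(\theta)$ under $w_t$. Put
$$v_t(\theta)=[f_t(\theta)-\tilde x_t]_1,\qquad\chi_t(\theta)=\chi(v_t(\theta),x_t-\tilde x_t),\qquad\xi_t=\chi_t-\int\chi_t\,dw_t,$$
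and let $dw_{t+1}=(1+\eta\xi_t)\,dw_t$. Since $|\xi_t|\le37$, this is a probability measure. Note that $\int v_t\,dw_t=0$.

Write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Fix $\theta$, and put $\Delta=m_t-\tilde x_t$, $\Delta_*=m_t-f_t(\theta)$ and $z=e_t+\Delta$. We claim that
$$E_{t-1}(\xi_t-2\eta\xi_t^2)\ge\ell_1(\Delta)-\ell_5(\Delta_*). \tag{5.3}$$

(i) Suppose $|\Delta|\le7$. Then $|z-[z]_7|\le|e_t|$. Since $|u-[u]_4|\le u^2/16$ and $\sigma\le1$,
$$|E_{t-1}\chi_t-2v_t\Delta+v_t^2/2|\le v_t^2/4 .$$
Also $|\chi_t|\le|v_t|(2|z|+\frac12)$ and $E_{t-1}z^2\le50$, so that $E_{t-1}\chi_t^2\le215v_t^2$. With $V=\int v_t^2\,dw_t$, we get
$$E_{t-1}\xi_t\ge2v_t\Delta-\tfrac34v_t^2+\tfrac14V,\qquad2\eta E_{t-1}\xi_t^2\le\tfrac14(v_t^2+V).$$
The left-hand side of (5.3) is therefore at least $2v_t\Delta-v_t^2$. This quantity is at least $-15$ and satisfies (5.1), which proves (5.3).

(ii) Suppose $\Delta>7$, the case $\Delta<-7$ being symmetric. Then $6\le E_{t-1}[z]_7\le7$ and $\xi_t-2\eta\xi_t^2\ge2v_t[z]_7-9.5$. If $|\Delta_*|\le5$, then $v_t=1$ and the left-hand side of (5.3) exceeds 1. Otherwise it is at least $-23.5$, which exceeds $1-25$. Again (5.3) holds.

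Now put $a_t(\theta)=-\log E_{t-1}(1+\eta\xi_t)^{-1}$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$, (5.3) gives
$$a_t\ge\eta\{\ell_1(\Delta)-\ell_5(\Delta_*)\}.$$
Let $\Psi=\sum_t\log(1+\eta\xi_t)$. Then $\int e^\Psi d\pi=1$, and successive conditioning shows that $E\int\exp(\sum_ta_t-\Psi)\,d\pi=1$. Apply the inequality
$$\int\varphi\,d\rho\le K(\rho,\pi)+\log\int e^\varphi d\pi$$
to $\varphi=\Psi$ and to $\varphi=\sum a_t-\Psi$. Adding and using Jensen's inequality, we obtain $E\int\sum a_t\,d\rho\le2EK(\rho,\pi)$. Hence
$$E\langle\ell_1(\tilde x_t-m_t)\rangle_1\le E\int\langle\ell_5(f_t(\theta)-m_t)\rangle_1\,d\rho+8000\,EK(\rho,\pi)/T. \tag{5.4}$$

Finally, $\tilde x_t$ is a function of $t-1\le n$ consecutive observations. Apply this function to the last $t-1$ of $x_1,\dots,x_n$. By stationarity, the result differs from $m_{n+1}$ by a variable with the law of $\tilde x_t-m_t$. Let $\hat x_{n+1}$ be the $\tau$-centre of the $T$ values so obtained. The assertion follows from (5.2) and (5.4). ∎

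For an integer $j\ge2$, let $\hat x_{n+1}(\tau,j)$ be the predictor of Proposition 5.1 with $T=\lceil n/j\rceil$, $N=n+1-T$ and the prior $\pi_N$ of Section 4. Here and below, predictors may be defined arbitrarily for small $n$.

THEOREM 5.1. *Assume* (A.1)–(A.3) *and $\sigma\le\tau$. Then*
$$\limsup_{n\to\infty}E\ell_\tau(\hat x_{n+1}(\tau,j)-m_{n+1})/L_n^*\le j/(j-1).$$

PROOF. Apply Propositions 4.1 and 5.1 with $d=k_n^*$. We have $T/N\to1/(j-1)$ and $L_N(d)\le(n/N)L_n^*$. ∎

If $|x_t|\le\tau/2$, the predictor can be clipped to the same range, and Theorem 5.1 is then a statement about the ordinary mean squared error.

It remains to remove $j$ and $\tau$. We cannot simply let $j$ grow at a prescribed rate, because Proposition 4.1 gives no rate of convergence. We choose $j$ by a second aggregation, and choose the length of its segment by a comparison in the manner of Lepski (1990).

THEOREM 5.2 (*Asymptotic efficiency*). *There is one predictor, involving no knowledge of the process, which is asymptotically efficient at every process satisfying* (A.1)–(A.3). *In particular it satisfies* (3.1) *at every such process.*

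PROOF. (i) First suppose that a number $\tau\ge\sigma$ is given. Put $W_i=2^{2^i}$, $i\ge1$, and let $I$ be the largest index with $W_I\le n^{2/3}$. For $i\le I$, apply Proposition 5.1 with $T=\lceil n/W_i\rceil$, $N=n+1-T$ and $\pi(j)=1/\{j(j-1)\}$, $j\ge2$. Take for $f_t(j)$ the predictor of Theorem 5.1 with parameters $(10\tau,j)$, computed from $x_{t-N},\dots,x_{t-1}$. Call the result $\Phi_i$.

Let $\rho$ be the point mass at $j$. For each fixed $j$ we obtain, uniformly in $i$,
$$E\ell_\tau(\Phi_i-m_{n+1})\le\Big(\frac j{j-1}+o(1)\Big)\Big(1+\frac2{W_i}\Big)L_n^*+C_j\frac{W_i}n. \tag{5.5}$$
Write $g=nL_n^*$, so that $g\to\infty$ and $g/n\to0$. By (5.5), $\Phi_i$ is efficient along any nonrandom sequence of indices with $W_i\to\infty$ and $W_i/g\to0$.

(ii) For $2\le\gamma\le3$ put $\epsilon_i=W_i^\gamma n^{-1/2}$. Let $G_I=\Phi_I$. For $i=I-1,\dots,1$, let $G_i$ be the point of $[G_{i+1}-\epsilon_i,G_{i+1}+\epsilon_i]$ nearest to $\Phi_i$. Define
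$$\hat x_{n+1}(\tau)=\int_2^3G_1\,d\gamma .$$

Let $s$ be the least index with $W_s\ge g^{1/3}$. For large $n$ we have $4\le s\le I$, and $g^{1/12}\le W_i<g^{2/3}$ for $i=s-2,s-1,s$. These three $\Phi_i$ are therefore efficient.

For $s\le i<I$, (5.5) with $j=2$ and Markov's inequality give
$$P(|\Phi_i-\Phi_{i+1}|>W_i^2n^{-1/2})\le C(g+W_i^2)/\min(W_i^4,n).$$
If $W_i^4\le n$, this is at most $C/W_i$. There is at most one other index, and its bound is $C(L_n^*+n^{-1/3})$. So, with probability tending to one, $G_s=\Phi_s$ for all $\gamma$.

For $i\le s-3$ we have $W_i<g^{1/12}$. Hence $|G_1-G_{s-2}|\le2g^{1/4}n^{-1/2}=o((L_n^*)^{1/2})$.

Only the steps $i=s-1$ and $i=s-2$ remain. Outside a nonrandom set of $\gamma$ of measure $O(\log\log g/\log g)$, each of the two ratios $\epsilon_i/(L_n^*)^{1/2}$ is either above $\log g$ or below $1/\log g$. The three predictors differ by $O_p((L_n^*)^{1/2})$. For such $\gamma$, therefore, $G_{s-2}$ equals a nonrandomly specified one of them up to $o_p((L_n^*)^{1/2})$, uniformly in $\gamma$. For the other $\gamma$, it lies in their convex hull whenever $G_s=\Phi_s$. By Lemma 3.1, $\hat x_{n+1}(\tau)$ is efficient.

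(iii) Let $\hat\sigma^2$ be the minimum in Lemma 4.1 with $q=\lfloor n^{1/2}\rfloor$, $V$ equal to $1/n$ times the identity, and the average over $q<t\le n$. That lemma gives $E(\sigma^2-\hat\sigma^2)_+\to0$. Inserting the best predictor of a fixed order $l$ gives $\limsup E\hat\sigma^2\le\sigma_l^2$. Hence $\hat\sigma^2\to\sigma^2$ in probability. Define
$$\hat x_{n+1}=\sum_{i=-\infty}^\infty\big(1-|i-2-\log_2\hat\sigma|\big)_+\;\hat x_{n+1}(2^i).$$
The weights sum to one and converge in probability to constants. With probability tending to one, they vanish outside a fixed finite set of indices, all of which have $2^i\ge\sigma$. Part (ii) and Lemma 3.1 complete the proof. ∎

COROLLARY 5.1. *The predictor of Theorem 5.2 is asymptotically efficient at every nondeterministic stationary Gaussian process which is not a finite autoregression.*

EXAMPLE 5.1. Let $x_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}+v_t$. Suppose that the $\varepsilon_t$ are i.i.d. with mean zero and finite positive variance, that $\sum\psi_jz^j$ is an outer function in $H^2$, and that $\{v_t\}$ is an independent strictly stationary process with finite variance and singular spectral measure. Then $e_t=\psi_0\varepsilon_t$, and Theorem 5.2 applies unless the process is a finite autoregression.

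For instance, the noninvertible process $x_t=e_t-e_{t-1}$ has $b_k=\sigma^2/(k+1)$, so that $L_n^*\sim2\sigma^2n^{-1/2}$. If $b_k\sim Ck^{-\beta}$ with $0<\beta<1$, then $k_n^*$ is of order $n^{1/(1+\beta)}$, beyond the classical range $o(n^{1/2})$. The bound is attained in this case too.

**6. Remarks.** Assumption (A.2) cannot simply be omitted. Let $\{\varepsilon_t\}$ be Gaussian white noise. Toss a fair coin once, and let $x_t$ be $\varepsilon_t$ on heads and $\varepsilon_t\pm\varepsilon_{t-1}$ on tails. For either sign, (A.1) and (A.3) hold. On heads the sample has no information about the sign, while the two values of $m_{n+1}$ differ by a nondegenerate normal variable. So no predictor is even consistent for both processes.

Theorems 3.1 and 5.2 together show that 1 is the least constant by which $L_n^*$ can be multiplied so that the bound is attainable throughout the class (A.1)–(A.3). At particular processes, other predictors can of course do better.

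The construction is explicit, but it uses a mixture with infinitely many components, and we make no claim about its computation. We have not shown that the event $\Omega_n$ can be dropped from (3.1), nor have we treated the prediction of an independent realization.
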